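\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\newcommand{\Id}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{{\rm Tr}}

\begin{document}
\title{The stability of the equivalence between\\deletions and insertions\\in approximate quantum codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we extend the equivalence of quantum insertions and deletions from exact codes to approximate codes, for a fixed number $t$ of errors and a fixed alphabet.
First, we measure the failure of the Knill-Laflamme conditions by a norm, called the defect, which determines the worst-case infidelity up to a square and a constant.
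Next, we bound the growth of the defect when the errors are divided differently between insertions and deletions.
For codes of length $N$ and bounded dimension, interchanging the numbers of insertions and deletions costs a factor $O((\log N)^t)$, and this order is optimal between $t$ deletions and $t$ insertions.
In any dimension, any change costs $O(N^{t/2})$, and the exponent cannot be lowered in general.
Finally, we show that every change other than the interchange can turn a polynomially small infidelity into a constant one, even for a single logical qubit.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A deletion removes a qudit from a codeword and an insertion adds one, and in neither case is the receiver told the position.
If recovery must be perfect, only the total number of these errors matters.
If a small infidelity is tolerated, the situation is less clear.
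The Knill-Laflamme (KL) conditions \cite{KL} then hold only approximately, and the many small violations may accumulate differently for insertions and for deletions.

The classical equivalence is due to Levenshtein \cite{Lev}.
Shibayama and Ouyang \cite{SO} proved that a quantum code correcting $t_1$ insertions of separable states and $t_2$ deletions also corrects $s_1$ such insertions and $s_2$ deletions whenever $s_1+s_2=t_1+t_2$.
Single errors were studied further by Shibayama and Hagiwara \cite{SH}, and permutation-invariant codes by Bulled and Ouyang \cite{BO}.
Recently, Nakamura, Sato and Nozaki \cite{NSN} removed the separability assumption for all codes.
They also showed that the equivalence fails for generalized insertions that are not quantum channels, which we do not consider.
All of these results concern perfect recovery.

Equivalences between exact codes need not hold for approximate codes, as Cr\'epeau, Gottesman and Smith showed for erasures and general errors \cite{CGS}.
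Approximate KL conditions were given by B\'eny and Oreshkov \cite{Beny}.
Elimelech, Albert and Barg \cite{EAB1,EAB2} developed such conditions for sets of errors, including deletions, and obtained a quantitative relation between erasures and general errors.
For classical codes, Guruswami and Li \cite{GL} pointed out that Levenshtein's lemma does not carry over to decoding with small error probability.
We know of no earlier quantitative form of the quantum equivalence between insertions and deletions.

This paper gives such a form, and its zero-error case is the equivalence of \cite{SO,NSN}.
That some polynomial loss suffices is to be expected from the exact theorem, so the question is the size of the loss.
We find that it depends strongly on the two types of errors.
For example, suppose that a code for one logical qubit corrects two deletions with infidelity $N^{-c}$, where $0<c<1$.
Then it corrects two insertions with infidelity $O(N^{-c/2}\log^2N)$.
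However, its infidelity for one insertion and one deletion can be bounded below by a constant.
The reason is that interchanging insertions and deletions transposes the KL matrix, up to shifts of the indices, whereas any other change transposes it only partially.

The paper is organized as follows.
Section \ref{pre} defines the channels, the infidelity and the defect, and states the main result, Theorem \ref{main}, together with two theorems on its optimality.
Section \ref{lems} collects rules for calculating with Kraus operators and with a factorization norm.
Section \ref{kraus} relates the defect to the infidelity.
The main theorem is proved in Section \ref{prf}, and the optimality theorems in Section \ref{opt}.
Section \ref{conc} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{pre}

Throughout, $q\geq2$ and $t\geq1$ are fixed integers, and $N\geq2t$.
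We write $X\lesssim Y$ or $X=O(Y)$ if $X\leq CY$ for a constant $C$ depending only on $q$ and $t$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.
Put $[n]\coloneqq\{1,\dots,n\}$ and $\mathcal{Q}\coloneqq\{0,\dots,q-1\}$.
The operator, trace and Hilbert-Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.
The identity operator is $\Id$, and $\chi(\cdot)$ is $1$ or $0$ according to whether its argument is true or false.
A code $\mathcal{C}$ of length $N$ and dimension $d$ is the image of an isometry $V:\mathbb{C}^d\to(\mathbb{C}^q)^{\otimes N}$.

A \emph{type} is a pair $\bm t=(t_1,t_2)$ of non-negative integers, which count insertions and deletions, respectively.
Its \emph{weight} is $t_1+t_2$, and we put $m(\bm t)\coloneqq\min\{t_1,t_2\}$.
The symbols $\bm s,\bm t,\bm u$ always denote types of weight $t$.

\subsection{Kraus operators and insdel channels}

For $a\in\mathcal{Q}$, let $I_{p,a}$ be the isometry that inserts $|a\rangle$ as the $p$-th qudit, and let $D_{p,a}\coloneqq I_{p,a}^\dag$.
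We call these operators \emph{letters}.
A letter has a kind ($I$ or $D$), a position $p$ and a symbol $a$.
The number of qudits on which it acts is left implicit.
A \emph{word} is a product of letters, and its type counts the letters of each kind.
For $P=\{p_1<\dots<p_k\}$ and $\bm a\in\mathcal{Q}^k$, put
\begin{align*}
I_{P,\bm a}\coloneqq I_{p_k,a_k}\cdots I_{p_1,a_1},\qquad D_{P,\bm a}\coloneqq I_{P,\bm a}^\dag.
\end{align*}
A word of the form $I_{P,\bm a}D_{Q,\bm b}$ is called \emph{normal}.
It deletes the input qudits in $Q$ and creates the output qudits in $P$.
Let $\K_{\bm t}$ be the set of normal words of type $\bm t$ acting on $N$ qudits.
Note that $|\K_{\bm t}|\lesssim N^t$.

\begin{dfn}[$\bm t$-insdel channel]\label{channel}
A $\bm t$-error removes the qudits in a set $Q$ of size $t_2$, applies to them an arbitrary quantum channel $\Phi$ with $t_1$ output qudits, and inserts the outputs at a set $P$ of size $t_1$.
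If $\Phi$ has Kraus operators $K_k$, this error has Kraus operators
\begin{align}
\sum_{\bm a,\bm b}\langle\bm a|K_k|\bm b\rangle\,I_{P,\bm a}D_{Q,\bm b}.\label{eqkraus}
\end{align}
A $\bm t$-insdel channel is a probabilistic mixture of $\bm t$-errors.
\end{dfn}

In \cite{SO}, $\Phi$ discards its input and prepares a product state.
Definition \ref{channel} also allows entangled states and the reinsertion of deleted qudits.
It covers insertions and deletions made in any order as well: if $j$ inserted qudits are deleted again, we let $\Phi$ return $j$ further qudits unchanged to their places.

\subsection{Infidelity and Knill-Laflamme defect}

\begin{dfn}[Infidelity $\eps_{\bm t}$]
The infidelity of $\mathcal{C}$ for the type $\bm t$ is
\begin{align*}
\eps_{\bm t}\coloneqq\min_{\mathcal{R}}\max_{\mathcal{N},\,\xi}\Big(1-\langle\xi|\,\mathcal{R}\circ\mathcal{N}\big(V|\xi\rangle\langle\xi|V^\dag\big)\,|\xi\rangle\Big).
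\end{align*}
Here, $\mathcal{R}$ is a quantum channel with output space $\mathbb{C}^d$, $\mathcal{N}$ is a $\bm t$-insdel channel, and $\xi$ is a pure state of $\mathbb{C}^d$ and a reference system on which all maps act trivially.
\end{dfn}

Thus a single decoder must serve every channel of the given type.
For a finite matrix $M=(M_{uv})$ whose entries are operators on $\mathbb{C}^d$, define
\begin{align*}
\gamma(M)\coloneqq\min\Big\{\max_u\|X_u\|\,\max_v\|Y_v\|\ \Big|\ M_{uv}=X_u^\dag Y_v\text{ for all }u,v\Big\},
\end{align*}
where the $X_u$ and $Y_v$ map $\mathbb{C}^d$ to a common finite-dimensional Hilbert space.
For $d=1$, this is the well-known $\gamma_2$ norm, or Schur multiplier norm \cite{Paulsen}.
By rescaling, we may always take both maxima equal to $\sqrt{\gamma(M)}$.

\begin{dfn}[Defect $\delta_{\bm t}$]
For an operator $W$ on $N$ qudits, put
\begin{align*}
\Delta(W)\coloneqq V^\dag WV-\frac{\Tr(V^\dag WV)}{d}\,\Id.
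\end{align*}
The defect of $\mathcal{C}$ for the type $\bm t$ is $\delta_{\bm t}\coloneqq\gamma\big((\Delta(A^\dag B))_{A,B\in\K_{\bm t}}\big)$.
\end{dfn}

The KL conditions \cite{KL} say that $\mathcal{C}$ corrects all $\bm t$-insdel channels perfectly if and only if $\delta_{\bm t}=0$.
In Section \ref{kraus}, we show that for all $N$ and $d$,
\begin{align}
\delta_{\bm t}^2/80\leq\eps_{\bm t}\leq4q^{2t}\delta_{\bm t}.\label{eqop}
\end{align}

\subsection{Our main theorem}

\begin{thm}\label{main}
Let $\bm s,\bm t$ be types of weight $t$.
Every code of length $N\geq2t$ and dimension $d$ satisfies
\begin{align*}
\delta_{\bm s}\lesssim\Gamma\,\delta_{\bm t}\qquad\text{and}\qquad\eps_{\bm s}\lesssim\Gamma\sqrt{\eps_{\bm t}}
\end{align*}
for each of the following two values of $\Gamma$.
\begin{itemize}
\item[1.] $\Gamma=N^{\min\{|s_1-t_1|,\,t/2\}}$.
\item[2.] $\Gamma=d\,(\log N)^t\,N^{|m(\bm s)-m(\bm t)|}$.
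\end{itemize}
In particular, $\Gamma=d(\log N)^t$ is allowed for $\bm s=(t_2,t_1)$.
\end{thm}

Taking $\delta_{\bm t}=0$ recovers the main theorem of \cite{SO} and its extension to entangled insertions in \cite{NSN}.
The next two theorems show how much loss is unavoidable.

\begin{thm}\label{logthm}
Let $\{\bm s,\bm t\}=\{(t,0),(0,t)\}$.
For every sufficiently large $N$, there is a two-dimensional code of length $N$ with $\delta_{\bm s}\gtrsim(\log N)^t\delta_{\bm t}>0$.
\end{thm}

\begin{thm}\label{polythm}
In each of the following cases and for every sufficiently large $N$, there is a code of length $N$ and dimension $d$ with
\begin{align*}
\delta_{\bm s},\,\eps_{\bm s}\gtrsim1\qquad\text{and}\qquad\delta_{\bm t},\,\eps_{\bm t}\lesssim\Big(\frac{\log^2N}{N}\Big)^{\kappa}.
\end{align*}
\begin{itemize}
\item[1.] $m(\bm s)>m(\bm t)$, with $d=2$ and $\kappa=m(\bm s)-m(\bm t)$.
\item[2.] $m(\bm s)<m(\bm t)$, with $d=2$ and $\kappa=(m(\bm t)-m(\bm s))/2$.
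\item[3.] $\bm s\neq\bm t$, with some $d\leq2N^t$ and $\kappa=|s_1-t_1|/2$.
\end{itemize}
\end{thm}

Hence, for the defect, the exponent of $N$ in part 2 of Theorem \ref{main} is optimal whenever $m(\bm s)>m(\bm t)$.
The exponent $t/2$ in part 1 is optimal between $t$ deletions and $t$ insertions.
We also obtain a complete classification that involves only the infidelity.

\begin{cor}\label{class}
For sequences of codes with $N\to\infty$, consider the following assertion: if $\eps_{\bm t}\leq N^{-c}$ for some constant $c>0$, then $\eps_{\bm s}\to0$.
\begin{itemize}
\item[1.] It holds for all sequences of bounded dimension if and only if $\bm s=(t_1,t_2)$ or $\bm s=(t_2,t_1)$.
\item[2.] It holds for all sequences if and only if $\bm s=\bm t$.
\end{itemize}
On the other hand, if $\eps_{\bm t}=o(N^{-t})$, then $\eps_{\bm s}\to0$ for every $\bm s$, in any dimension.
\end{cor}

The corollary is immediate from Theorems \ref{main} and \ref{polythm}, since $m(\bm s)=m(\bm t)$ holds exactly for $\bm s=(t_1,t_2)$ and $\bm s=(t_2,t_1)$.

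%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lemmas of word and norm calculation}\label{lems}

We start from the commutation rules of Shibayama and Ouyang \cite[Section 3]{SO}.
Symbols are omitted where each letter simply keeps its own.

\begin{fact}\label{swap}
Two adjacent letters can be swapped as follows.
\begin{align*}
I_pI_{p'}&=\begin{cases}I_{p'+1}I_p&p\leq p',\\ I_{p'}I_{p-1}&p>p',\end{cases}&
D_pD_{p'}&=\begin{cases}D_{p'-1}D_p&p<p',\\ D_{p'}D_{p+1}&p\geq p',\end{cases}\\
I_pD_{p'}&=\begin{cases}D_{p'+1}I_p&p\leq p',\\ D_{p'}I_{p+1}&p>p',\end{cases}&
D_pI_{p'}&=\begin{cases}I_{p'-1}D_p&p<p',\\ I_{p'}D_{p-1}&p>p'.\end{cases}
\end{align*}
In the remaining case, they cancel: $D_{p,a}I_{p,b}=\langle a|b\rangle\Id$.
\end{fact}

We also use the following identity, valid on at least $j$ qudits:
\begin{align}
\Id=\sum_{\bm c\in\mathcal{Q}^j}I_{[j],\bm c}D_{[j],\bm c}.\label{eqpad}
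\end{align}

\begin{lem}\label{normal}
Let $W$ be a word of type $(k_1,k_2)$ acting on at least $k_2$ qudits, and let $\ell=k_1+k_2\geq1$.
\begin{itemize}
\item[1.] Either $W=0$, or $W$ equals a normal word of type $(k_1-j,k_2-j)$ for some $j\geq0$, called its normal form.
In the latter case, $W$ is a sum of $q^j$ normal words of type $(k_1,k_2)$.
\item[2.] If $j=0$, passing to the normal form shifts the position of each letter by less than $\ell$.
\item[3.] If the positions in $W$ are pairwise more than $2\ell$ apart, then $W\neq0$ and $j=0$.
The shifts then depend only on the sequence of kinds and the relative order of the positions.
\end{itemize}
\end{lem}

\begin{proof}
Using Fact \ref{swap} in a fixed order, move every $D$ to the right of every $I$.
Then sort the $I$'s by the output qudit that they create, and the $D$'s by the input qudit that they delete.
Each pair of letters is swapped at most once, and a swap changes a position by at most one.
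Under the assumption of part 3, the order of the positions therefore never changes and no cancellation occurs.
For the last claim of part 1, place (\ref{eqpad}) between the $I$'s and the $D$'s and sort again.
\end{proof}

For $n\geq t$, let $\mathcal{S}_n$ be the span of the normal words of type $(t,t)$ on $n$ qudits.
By Lemma \ref{normal} and (\ref{eqpad}), it contains every word of type $(j,j)$ with $j\leq t$.

\begin{lem}\label{split}
For $n_1,n_2\geq t$, we have $\mathcal{S}_{n_1+n_2}\subset\mathcal{S}_{n_1}\otimes\mathcal{S}_{n_2}$.
\end{lem}

\begin{proof}
Cut the input and the output of $W=I_PD_Q$ after the first $n_1$ qudits, so that $W=(I_{P_1}\otimes I_{P_2})(D_{Q_1}\otimes D_{Q_2})$.
Taking the adjoint if necessary, assume that $j=|Q_1|-|P_1|=|P_2|-|Q_2|\geq0$.
In the intermediate space, $j$ qudits lie between the two cuts.
Expanding the identity on them gives
\begin{align*}
W=\sum_{\bm c\in\mathcal{Q}^j}\big[I_{P_1}(\Id\otimes|\bm c\rangle)D_{Q_1}\big]\otimes\big[I_{P_2}(\langle\bm c|\otimes\Id)D_{Q_2}\big].
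\end{align*}
The two factors are words of types $(|Q_1|,|Q_1|)$ and $(|P_2|,|P_2|)$.
\end{proof}

The next two lemmas consist of standard properties of $\gamma$.
We include the short proofs because our matrices have operator entries.

\begin{lem}\label{gam}
Let $M$ and $M'$ be matrices with operator entries.
\begin{itemize}
\item[1.] $\gamma$ is a norm, and it is unchanged if $(M_{uv})$ is replaced by $(M_{vu}^\dag)$.
If $M$ has $r$ rows, then $\max\|M_{uv}\|\leq\gamma(M)\leq\sqrt r\max\|M_{uv}\|$.
\item[2.] If $M'_{xy}=\sum_{u,v}\alpha_{xu}\beta_{yv}M_{uv}$, where $\sum_u|\alpha_{xu}|\leq a$ and $\sum_v|\beta_{yv}|\leq b$, then $\gamma(M')\leq ab\,\gamma(M)$.
In particular, selecting or repeating rows and columns, or adding zero ones, does not increase $\gamma$.
\item[3.] $\gamma\big((M_{uv}\otimes M'_{uv})\big)\leq\gamma(M)\gamma(M')$.
\item[4.] If $M$ consists of $r\times r$ blocks, each with $\gamma\leq b$, then $\gamma(M)\leq rb$.
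\item[5.] If the entries act on $\mathbb{C}^d$ and $M'_{vu}=M_{uv}$, then $\gamma(M')\leq d\,\gamma(M)$.
\item[6.] If $M$ is $r$-by-$r$ and $\xi_u,\eta_v$ are unit vectors, then $\|(\langle\xi_u|M_{uv}|\eta_v\rangle)\|_1\leq r\,\gamma(M)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $M_{uv}=X_u^\dag Y_v$ be an optimal factorization.

1. The triangle inequality follows by taking direct sums of factorizations with equal maxima.
For the upper bound, use the factors $|u\rangle\otimes\Id$ and $\sum_u|u\rangle\otimes M_{uv}$.
The other claims are clear.

2. Use the factors $\sum_u\overline{\alpha_{xu}}X_u$ and $\sum_v\beta_{yv}Y_v$.

3. Take tensor products of the factors.

4. If the block $(k,l)$ has factors $X^{kl}_u,Y^{kl}_v$ of norm at most $\sqrt b$, use $\sum_l|k,l\rangle\otimes X_u^{kl}$ and $\sum_k|k,l\rangle\otimes Y_v^{kl}$.

5. With the bar denoting complex conjugation, define
\begin{align*}
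X'_v|k\rangle=\sum_l\overline{Y_v|l\rangle}\otimes|k,l\rangle,\qquad
Y'_u|l\rangle=\sum_k\overline{X_u|k\rangle}\otimes|k,l\rangle.
\end{align*}
Then $X_v'^\dag Y'_u=M_{uv}$.
Moreover, $\|X'_v\|=\|Y_v\|_2\leq\sqrt d\,\|Y_v\|$, and likewise $\|Y'_u\|\leq\sqrt d\,\|X_u\|$.

6. The scalar matrix is $X^\dag Y$, where $X$ and $Y$ have the columns $X_u\xi_u$ and $Y_v\eta_v$.
Now use $\|X^\dag Y\|_1\leq\|X\|_2\|Y\|_2$.
\end{proof}

The logarithm in Theorem \ref{main} is that of triangular truncation, which goes back to Kwapie\'n and Pe{\l}czy\'nski \cite{KP}.

\begin{lem}\label{tri}
The matrix $\Theta_n\coloneqq(\chi(i\leq j))_{i,j\in[n]}$ satisfies $\gamma(\Theta_n)\leq1+\lceil\log_2n\rceil$ and $\|\Theta_n\|_1\geq n(\ln n-1)/\pi$.
\end{lem}

\begin{proof}
Group the pairs $i<j$ by the first binary digit at which $i-1$ and $j-1$ differ.
The indicator of each group, and that of the diagonal, has the form $\langle x_i|y_j\rangle$, where $x_i,y_j$ are basis vectors or zero.
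This gives the first bound.
By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has norm at most $\pi$.
Hence, $\pi\|\Theta_n\|_1\geq\sum_{i<j}1/(j-i)\geq n(\ln n-1)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximate recovery from insdel errors}\label{kraus}

This section proves (\ref{eqop}).
It is a variant of the known relations between recovery and leakage to the environment \cite{KSW,Beny,EAB2}, in a form whose constants do not depend on the number of possible error positions.

\begin{lem}\label{nec}
For any code, $\delta_{\bm t}^2\leq80\,\eps_{\bm t}$.
\end{lem}

\begin{proof}
Write $\eps=\eps_{\bm t}$.
Let $U$ be a Stinespring isometry of an optimal decoder, with values in $\mathbb{C}^d\otimes\mathcal{E}$, and put $J_A=UAV$ for $A\in\K_{\bm t}$.
The word $A=I_{P,\bm a}D_{Q,\bm b}$ is a Kraus operator of the error that discards the qudits in $Q$ and inserts $|\bm a\rangle$ at $P$.
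Thus, for every pure state $\xi$, possibly with a reference system,
\begin{align}
\|(\Id-|\xi\rangle\langle\xi|)J_A\xi\|\leq\sqrt\eps.\label{eqorth}
\end{align}
For a unit vector $\xi\in\mathbb{C}^d$, let $e_A(\xi)=(\langle\xi|\otimes\Id)J_A\xi\in\mathcal{E}$.
Given two unit vectors $\xi,\eta$, consider the orthogonal states $\zeta_\pm=(|0\rangle\otimes\xi\pm|1\rangle\otimes\eta)/\sqrt2$.
We have $(\langle\zeta_-|\otimes\Id)J_A\zeta_+=(e_A(\xi)-e_A(\eta))/2$, so (\ref{eqorth}) gives $\|e_A(\xi)-e_A(\eta)\|\leq2\sqrt\eps$.

Fix $\eta$ and put $L_A=\Id\otimes e_A(\eta)$.
By (\ref{eqorth}) and the last bound, $\|J_A-L_A\|\leq\sqrt{5\eps}$.
Since $J_A$ and $L_A$ are contractions, the matrix
\begin{align*}
M_{AB}=J_A^\dag J_B-L_A^\dag L_B=(J_A-L_A)^\dag J_B+L_A^\dag(J_B-L_B)
\end{align*}
satisfies $\gamma(M)\leq2\sqrt{5\eps}$.
As $L_A^\dag L_B$ is scalar, $\Delta(A^\dag B)=M_{AB}-\Tr(M_{AB})\Id/d$.
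The last term is the average of $u^\dag M_{AB}u$ over all unitaries $u$.
Therefore, $\delta_{\bm t}\leq2\gamma(M)\leq4\sqrt{5\eps}$.
\end{proof}

This proof uses only insertions of basis states.
Hence, Theorem \ref{polythm} also holds if the infidelity is defined with the smaller class of channels in \cite{SO}.

\begin{lem}\label{suf}
For any code, $\eps_{\bm t}\leq4q^{2t}\delta_{\bm t}$.
\end{lem}

\begin{proof}
Write $\delta=\delta_{\bm t}$ and $\Delta(A^\dag B)=X_A^\dag Y_B$ with $\|X_A\|,\|Y_B\|\leq\sqrt\delta$.
Taking adjoints shows that $\Delta(A^\dag B)=Y_A^\dag X_B$ as well.
The matrix $(\Tr(V^\dag A^\dag BV)/d)$ is positive semi-definite, so it is the Gram matrix of some vectors $e_A$.
With $L_A=\Id\otimes e_A$ and $Z_A^\pm=(X_A\pm Y_A)/2$, we get
\begin{align*}
(AV)^\dag BV+(Z_A^-)^\dag Z_B^-=L_A^\dag L_B+(Z_A^+)^\dag Z_B^+.
\end{align*}
Take a sufficiently large space $\mathcal{E}$ containing the $e_A$, and embed the target space of the $Z_A^+$ in $\mathbb{C}^d\otimes\mathcal{E}$, orthogonally to the ranges of the $L_A$.
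By the displayed equality, one isometry maps $AV\xi\oplus Z_A^-\xi$ to $L_A\xi+Z_A^+\xi$ for all $A$ and $\xi$.
Its restriction $U$ to the first summand satisfies $\|UAV-L_A\|\leq2\sqrt\delta$.

Let $\mathcal{R}$ apply $U$ and discard $\mathcal{E}$.
Let $F_k$ be the Kraus operators (\ref{eqkraus}) of a $\bm t$-error.
By the Cauchy-Schwarz inequality, $UF_kV$ is within $2\sqrt{q^t\delta}\,\|K_k\|_2$ of an operator of the form $\Id\otimes e$.
The infidelity on a state $\xi$ is therefore
\begin{align*}
\sum_k\|(\Id-|\xi\rangle\langle\xi|)UF_kV\xi\|^2\leq4q^t\delta\sum_k\|K_k\|_2^2=4q^{t+t_2}\delta.
\end{align*}
The bound extends to mixtures by linearity.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the main theorem}\label{prf}

Suppose that each $E_u$ and each $F_v$ is zero or a word of type $\bm t$ on $N$ qudits, not necessarily normal.
By Lemma \ref{normal}(1) and Lemma \ref{gam}(2),
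\begin{align}
\gamma\big((\Delta(E_u^\dag F_v))_{u,v}\big)\lesssim\delta_{\bm t}.\label{eqwords}
\end{align}
The following three lemmas reduce $\delta_{\bm s}$ to this estimate in three different ways.

\begin{lem}\label{lemhalf}
For any $\bm s$ and $\bm t$, we have $\delta_{\bm s}\lesssim N^{t/2}\delta_{\bm t}$.
\end{lem}

\begin{proof}
For $A,B\in\K_{\bm s}$, the word $A^\dag B$ is a sum of at most $q^t$ normal words of type $(t,t)$.
The rule for $I_pD_{p'}$ never causes a cancellation, so each of these can be rewritten as
\begin{align*}
\underbrace{I\cdots I}_{t}\underbrace{D\cdots D}_{t}
=\underbrace{I\cdots I}_{t_2}\underbrace{D\cdots D}_{t_1}\underbrace{I\cdots I}_{t_1}\underbrace{D\cdots D}_{t_2}=E^\dag F,
\end{align*}
where $E,F$ have type $\bm t$.
Thus $\|\Delta(A^\dag B)\|\lesssim\delta_{\bm t}$ by (\ref{eqwords}).
Now apply Lemma \ref{gam}(1) with $r=|\K_{\bm s}|\lesssim N^t$.
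\end{proof}

\begin{lem}\label{lemstep}
If $|s_1-t_1|=1$, then $\delta_{\bm s}\lesssim N\delta_{\bm t}$.
\end{lem}

\begin{proof}
The type $\bm s$ has one more letter of some kind than $\bm t$.
Write each $A\in\K_{\bm s}$ as $XA'$, where $X$ is a letter of that kind and $A'$ is a word with $t-1$ letters.
If the kind is $D$, this is done by moving one $D$ to the left end with the rule for $I_pD_{p'}$.
Grouping the rows $A=XA'$ and the columns $B=YB'$ by $X$ and $Y$ divides $(\Delta(A^\dag B))$ into $r\times r$ blocks, where $r\lesssim N$.

Fix $X$ and $Y$.
By Fact \ref{swap} and (\ref{eqpad}), $X^\dag Y$ is a sum of at most $q$ products $\tilde X^\dag\tilde Y$, where $\tilde X,\tilde Y$ are letters of the other kind.
The words $\tilde XA'$ and $\tilde YB'$ have type $\bm t$.
Hence, every block has $\gamma\lesssim\delta_{\bm t}$ by (\ref{eqwords}), and Lemma \ref{gam}(4) gives the claim.
\end{proof}

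Converting one letter at a time loses a factor $N$ at each step.
The next lemma avoids this loss by moving all the letters at once.

\begin{lem}\label{lemmirror}
If $\bm s=(t_2,t_1)$, then $\delta_{\bm s}\lesssim d(\log N)^t\delta_{\bm t}$.
\end{lem}

\begin{proof}
Let $A,B\in\K_{\bm s}$, and note that $A^\dag$ and $B^\dag$ have type $\bm t$.
Let $p_1,\dots,p_t$ and $p'_1,\dots,p'_t$ be the positions of the letters of $A^\dag$ and $B$, read from left to right.
Define the \emph{pattern} $\varpi$ of $(A,B)$ as the list of the $2t$ symbols together with the numbers
\begin{align*}
\max\{-2t,\min\{2t,\,p_i-p'_j\}\},\qquad i,j\in[t].
\end{align*}
There are $O(1)$ patterns.

In $A^\dag B$, move the letters of $A^\dag$, starting with the rightmost, through the letters of $B$ by Fact \ref{swap}.
When two letters meet, each has been shifted by at most $t-1$.
So the pattern determines every rule that is used, including the cancellations.
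If $k$ cancellations occur, the result is zero or $F^\dag E$, where $E$ consists of the remaining letters of $A^\dag$, $F^\dag$ consists of those of $B$, and both $E$ and $F$ have type $(t_1,t_2-k)$.
The word $E$ depends only on $(\varpi,A)$, and $F$ only on $(\varpi,B)$.
Placing (\ref{eqpad}) between $F^\dag$ and $E$, we obtain
\begin{align}
\Delta(A^\dag B)=\sum_{\varpi}\chi_\varpi(A,B)\sum_{\bm c\in\mathcal{Q}^{k(\varpi)}}\Delta\big(F_{\varpi,\bm c}(B)^\dag E_{\varpi,\bm c}(A)\big).\label{eqpattern}
\end{align}
Here, $\chi_\varpi$ is the indicator of the pairs with pattern $\varpi$, and $E_{\varpi,\bm c}(A)$ and $F_{\varpi,\bm c}(B)$ are zero or words of type $\bm t$ on $N$ qudits.
We set them to zero when $A$, respectively $B$, belongs to no pair with this pattern.

For fixed $\varpi$ and $\bm c$, the last factor of (\ref{eqpattern}) is a matrix of the form (\ref{eqwords}) with rows and columns exchanged.
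By Lemma \ref{gam}(5), it has $\gamma\lesssim d\,\delta_{\bm t}$.

It remains to bound $\gamma(\chi_\varpi)$.
The conditions on the symbols only select rows and columns.
For fixed $\varpi$ and $A$, each of the other conditions confines one $p'_j$ to an interval.
Intersecting these intervals over $i$, we can write their indicator as
\begin{align*}
\prod_{j=1}^t\Big(\chi\big(\alpha_j(A)\leq p'_j\big)-\chi\big(\beta_j(A)\leq p'_j\big)\Big)
\end{align*}
with $\alpha_j(A)\leq\beta_j(A)$ in $[N+t+1]$.
Each factor is a difference of two matrices obtained from $\Theta_{N+t+1}$ by selecting and repeating rows and columns.
By Lemma \ref{tri} and Lemma \ref{gam}(3), $\gamma(\chi_\varpi)\lesssim(\log N)^t$.
Applying Lemma \ref{gam}(3) to each of the $O(1)$ terms of (\ref{eqpattern}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the defect, part 1 follows from Lemma \ref{lemhalf} and repeated use of Lemma \ref{lemstep}.
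Since $m(\bm s)=t/2-|s_1-t/2|$, we have
\begin{align*}
|m(\bm s)-m(\bm t)|=\min\{|s_1-t_1|,\,|s_1-t_2|\}.
\end{align*}
If the first term is the minimum, part 2 follows from part 1.
Otherwise, pass from $\bm t$ to $(t_2,t_1)$ by Lemma \ref{lemmirror}, and then to $\bm s$ by part 1.
Finally, (\ref{eqop}) gives $\eps_{\bm s}\lesssim\delta_{\bm s}\lesssim\Gamma\delta_{\bm t}\lesssim\Gamma\sqrt{\eps_{\bm t}}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the optimality theorems}\label{opt}

Our codes store the data in an exact code and attach a prefix that creates a prescribed violation of the KL conditions.
For the exact code, we use Ouyang's permutation-invariant codes.

\begin{fact}[\cite{Ou14,Ou21}]\label{gnu}
There is a two-dimensional code on $(t+1)^2$ qubits that corrects $t$ deletions perfectly.
\end{fact}

The same code works for qudits, because $D_{Q,\bm b}$ annihilates it unless $\bm b$ is binary.

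\begin{lem}\label{build}
Let $\Lambda$ be a finite set.
For $\lambda\in\Lambda$, let $\psi_\lambda\perp\phi_\lambda$ be unit vectors on $N_1\geq t$ qudits, and let $\sigma_\lambda$ be a unitary on $\mathbb{C}^{d_0}$.
Put $N_0=(t+1)^2\lceil\log_2(2d_0|\Lambda|)\rceil$, $N=N_1+N_0$ and $Z={\rm diag}(1,-1)$.
Then there are a unit vector $e$ on $N_0$ qudits and a code of length $N$ and dimension $2d_0$ such that, for all $W\in\mathcal{S}_N$,
\begin{align*}
\Delta(W)&=\tfrac12\big(R(W)+R(W^\dag)^\dag\big)\otimes Z,\\
R(W)&\coloneqq\frac1{|\Lambda|}\sum_{\lambda}\langle\phi_\lambda\otimes e|W|\psi_\lambda\otimes e\rangle\,\sigma_\lambda.
\end{align*}
\end{lem}

\begin{proof}
By the KL conditions, every element of $\mathcal{S}_{(t+1)^2}$ compresses to a scalar on the code of Fact \ref{gnu}.
By Lemma \ref{split}, tensor powers of this code have the corresponding property.
Thus there is an isometry $E$ from $\mathbb{C}^\Lambda\otimes\mathbb{C}^{2d_0}$ to $N_0$ qudits with $E^\dag\mathcal{S}_{N_0}E\subset\mathbb{C}\Id$.
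Let $e$ be a unit vector in its image.
By Lemma \ref{split} again, for $W\in\mathcal{S}_N$,
\begin{align*}
(\Id\otimes E)^\dag W(\Id\otimes E)=\big[(\Id\otimes\langle e|)W(\Id\otimes|e\rangle)\big]\otimes\Id.
\end{align*}
Define an isometry by
\begin{align*}
V\xi=\frac1{\sqrt{2|\Lambda|}}\sum_\lambda\Big(\psi_\lambda\otimes E\big(|\lambda\rangle\otimes\xi\big)+\phi_\lambda\otimes E\big(|\lambda\rangle\otimes(\sigma_\lambda^\dag\otimes Z)\xi\big)\Big).
\end{align*}
In $V^\dag WV$, the terms with two different labels vanish, and the terms containing $\psi_\lambda$ twice or $\phi_\lambda$ twice are scalar.
The other terms add up to the stated operator, which is traceless.
\end{proof}

Write $R_{\bm u}\coloneqq(R(A^\dag B))_{A,B\in\K_{\bm u}}$.
We call a submatrix $R'$ of $R_{\bm u}$ \emph{one-sided} if $R(B^\dag A)=0$ for all of its rows $A$ and columns $B$.
Tensoring all entries with $Z$ does not change $\gamma$.
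Hence, for every one-sided $R'$, Lemma \ref{gam} gives
\begin{align}
\tfrac12\gamma(R')\leq\delta_{\bm u}\leq\gamma(R_{\bm u}).\label{eqR}
\end{align}

\subsection{The logarithmic factor}

We choose the prefix so that $R_{\bm t}$ is constant on a rectangle and zero elsewhere.
The shifts in Fact \ref{swap} then cut this rectangle into triangular pieces.

\begin{proof}[Proof of Theorem \ref{logthm}]
For $r\in[t]$ and $i\in[n]$, define the \emph{sites}
\begin{align*}
\alpha_{r,i}=20t\,\big(2(r-1)n+2i-1\big),\qquad\beta_{r,i}=\alpha_{r,i}+20t.
\end{align*}
Note that $\alpha_{r,i}<\beta_{r,j}$ if and only if $i\leq j$.
Let $\Lambda=[n]^t\times[n]^t$ and $d_0=1$.
Since $N_0\lesssim\log n$, we can choose $n\asymp N$ such that $N_1=N-N_0\geq20t(2tn+1)$.

Let $X_P\in\K_{\bm t}$ and $Y_P\in\K_{\bm s}$ be the words with position set $P$ and all symbols equal to $1$.
For $\lambda=(\bm i,\bm j)$, put
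\begin{align*}
W_\lambda=X_{\{\alpha_{r,i_r}\}_r}^\dag X_{\{\beta_{r,j_r}\}_r}.
\end{align*}
By Lemma \ref{normal}, its normal form is $I_{P_\lambda,\bm1}D_{Q_\lambda,\bm1}$, where each position is within $2t$ of its site.
Apply Lemma \ref{build} with $\sigma_\lambda=1$, taking for $\psi_\lambda$ and $\phi_\lambda$ the binary strings with supports $Q_\lambda$ and $P_\lambda$, respectively.

A normal word of type $(j,j)$ with $j\leq t$ moves each undeleted symbol by at most $t$.
To send a string with prefix $\psi_\lambda$ to one with prefix $\phi_\lambda$, it must therefore delete all $t$ ones of $\psi_\lambda$ and insert all $t$ ones of $\phi_\lambda$.
So it is the normal form of $W_\lambda$, which indeed does this and leaves the suffix unchanged.
Thus $R(A^\dag B)=n^{-2t}$ if $A^\dag B$ has the same normal form as some $W_\lambda$, and $R(A^\dag B)=0$ otherwise.

For $\bm u\in\{\bm s,\bm t\}$, each $\lambda$ arises from at most one pair $A,B\in\K_{\bm u}$.
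Indeed, the letters of $A^\dag B$ lie within $4t$ of the sites of $\lambda$.
They are thus more than $4t$ apart and ordered like those sites, and Lemma \ref{normal}(3) determines their positions.

It follows that $R_{\bm t}$ is $n^{-2t}$ times the indicator of a rectangle, so $\delta_{\bm t}\leq n^{-2t}$.
For the type $\bm s$, Fact \ref{swap} gives $W_\lambda=Y_{\{\beta'_r\}_r}^\dag Y_{\{\alpha'_r\}_r}$ with
\begin{align*}
\beta'_r=\beta_{r,j_r}\pm\big(r-1+\chi(i_r\leq j_r)\big),\qquad
\alpha'_r=\alpha_{r,i_r}\pm\big(r-1+\chi(i_r>j_r)\big),
\end{align*}
where the sign is $+$ for $\bm t=(0,t)$ and $-$ for $\bm t=(t,0)$.
Consider the submatrix of $R_{\bm s}$ with rows $Y_{\{\beta_{r,j_r}\pm r\}_r}$ and columns $Y_{\{\alpha_{r,i_r}\pm(r-1)\}_r}$.
Its entries are $n^{-2t}\prod_r\chi(i_r\leq j_r)$, so it is the transpose of $n^{-2t}\Theta_n^{\otimes t}$.
It is one-sided, because every non-zero row of $R_{\bm s}$ has its positions near $\beta$-sites.
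By (\ref{eqR}), Lemma \ref{gam}(6) and Lemma \ref{tri},
\begin{align*}
\delta_{\bm s}\geq\frac{n^{-2t}}2\Big(\frac{\ln n-1}{\pi}\Big)^t\gtrsim(\log N)^t\delta_{\bm t}.
\end{align*}
Since $\delta_{\bm s}>0$, Theorem \ref{main} implies $\delta_{\bm t}>0$.
\end{proof}

\subsection{Codes with a prescribed tensor}

To obtain a defect of constant size, we need a prefix that keeps a constant overlap with a fixed state, up to phases, when any one of many runs of zeros is lengthened or shortened.
At the same time, the runs must stay close to known positions.
We achieve both with the binary tree noise from differential privacy \cite{DNPR,CSS}.
For $i\in[n]$, let $\theta_i\in\{0,1\}^{n-1}$ be the indicator of the coordinates $j\geq i$.

\begin{lem}\label{tree}
Let $n\geq2$ and $k=\lceil\log_2n\rceil+1$.
There is a probability distribution $\mu$ on $\mathbb{Z}^{n-1}$, supported on $\{0,\dots,2k^2\}^{n-1}$, such that for every $i\in[n]$,
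\begin{align*}
c_i\coloneqq\sum_h\sqrt{\mu(h)\mu(h+\theta_i)}\in[1/2,1].
\end{align*}
\end{lem}

\begin{proof}
For each dyadic subinterval $J$ of $[2^{k-1}]$, choose $\xi_J$ independently and uniformly from $\{0,\dots,2k-1\}$.
Let $\mu$ be the law of $h_j=\sum_{J\ni j}\xi_J$, $j\in[n-1]$.
The interval $\{i,\dots,2^{k-1}\}$ is a disjoint union of at most $k$ dyadic intervals.
Adding $1$ to the corresponding $\xi_J$ adds $\theta_i$ to $h$, and changes the law of $\xi$ by at most $k/(2k)$ in total variation.
Thus $c_i\geq\sum_h\min\{\mu(h),\mu(h+\theta_i)\}\geq1/2$.
The upper bound is the Cauchy-Schwarz inequality.
\end{proof}

We call a function $T$ on $[n]^{2t}$ \emph{admissible} if
\begin{align*}
T(\bm i)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\sigma_\lambda\prod_{r=1}^{2t}z_r(\lambda,i_r),
\end{align*}
where the $z_r(\lambda,i)$ are complex numbers of modulus one, the $\sigma_\lambda$ are unitaries on $\mathbb{C}^{d_0}$, and $d_0|\Lambda|\leq n^{3t}$.
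A set $S\subset[2t]$ has type $\bm u$ if it has $u_1$ elements in $[t]$ and $u_2$ elements outside $[t]$.
Let $T^S$ be $T$ regarded as a matrix with column index $(i_r)_{r\in S}$ and row index $(i_r)_{r\notin S}$.

\begin{lem}\label{real}
There is a constant $C=C(t)$ with the following property.
If $n\geq2$, $T$ is admissible and $N\geq Cn\log^2n$, then some code of length $N$ and dimension $2d_0$ satisfies
\begin{align*}
\delta_{\bm u}\asymp\max_{S\text{ of type }\bm u}\gamma(T^S)
\end{align*}
for every type $\bm u$ of weight $t$.
\end{lem}

\begin{proof}
\emph{Step 1: the prefix.}
Take $k$ and $\mu$ from Lemma \ref{tree}, and put
\begin{align*}
H=2k^2+t,\qquad L=20H,\qquad M=(2t+1)(t+1)+2t(n-1).
\end{align*}
For suitable $C$, we have $N_1=N-N_0\geq(M+1)L$.
We use binary strings of length $N_1$ with $M$ ones, in which the position of the $l$-th one is $lL$ plus an \emph{offset} between $0$ and $H$.
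From left to right, the ones are divided into
\begin{center}
anchor $0$, group $1$, anchor $1$, \dots, group $2t$, anchor $2t$,
\end{center}
where an anchor has $t+1$ ones and a group has $n-1$.
The $n$ runs of zeros between anchors $r-1$ and $r$ are called the \emph{gaps} $(r,1),\dots,(r,n)$.

Let $\tau_r=1$ for $r\leq t$ and $\tau_r=-1$ for $r>t$, and let $o_r=\tau_1+\dots+\tau_r$, with $o_0=0$.
For $h=(h^1,\dots,h^{2t})$ with each $h^r$ in the support of $\mu$, define two strings.
In $x(h)$, the anchors have offset $0$ and group $r$ has the offsets $h^r_j$.
In $y(h)$, anchor $r$ has offset $o_r$ and group $r$ has the offsets $h^r_j+o_{r-1}$.
For any such string $x$, let $\ell_{r,i}(x)$ be the length of the gap $(r,i)$, and put
\begin{align*}
\zeta_\lambda(x)=\prod_{r,i}z_r(\lambda,i)^{-\tau_r\ell_{r,i}(x)}.
\end{align*}
Apply Lemma \ref{build} to the unitaries $\sigma_\lambda$ and the vectors
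\begin{align*}
\psi_\lambda&=\sum_h\sqrt{\mu(h^1)\cdots\mu(h^{2t})}\,\zeta_\lambda(x(h))\,|x(h)\rangle,\\
\phi_\lambda&=\sum_h\sqrt{\mu(h^1)\cdots\mu(h^{2t})}\,\zeta_\lambda(y(h))\,|y(h)\rangle.
\end{align*}
They are orthogonal, since the offsets of anchor $1$ differ.

\emph{Step 2: the entries of $R$.}
Let $W$ be a normal word of type $(j,j)$ with $j\leq t$.
Suppose that $W|x(h)v\rangle=|y(g)v'\rangle$ for some $v,v'\in\mathcal{Q}^{N_0}$.
An undeleted symbol moves by at most $t$.
So if the $l$-th one of $x(h)$ is not deleted, it becomes the $l$-th one of $y(g)$.
Every anchor has an undeleted one, and we choose one in each anchor.
The one chosen in anchor $r$ moves by $o_r$.
Hence, in the stretch between the chosen ones of anchors $r-1$ and $r$, the number of insertions minus the number of deletions is $\tau_r$.

There are $2t$ stretches and only $2j$ letters.
Thus $j=t$, exactly one letter acts in each stretch, and none acts elsewhere.
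A stretch contains equally many ones in both strings, so every letter has symbol $0$.
All ones of an anchor move by the same amount, so the letter of the $r$-th stretch acts in a gap $(r,i_r)$.
Therefore,
\begin{align*}
v'=v,\qquad g^r=h^r+\tau_r\theta_{i_r},\qquad\overline{\zeta_\lambda(y(g))}\,\zeta_\lambda(x(h))=\prod_rz_r(\lambda,i_r).
\end{align*}
Conversely, inserting and deleting zeros in these gaps does turn $x(h)v$ into $y(g)v$.

Consequently, $R(W)=0$ unless $W=I_{P,\bm0}D_{Q,\bm0}$ with $P=\{p_1<\dots<p_t\}$ and $Q=\{p_{t+1}<\dots<p_{2t}\}$.
In that case,
\begin{align}
R(W)=\sum_{\bm i\in[n]^{2t}}T(\bm i)\prod_{r=1}^{2t}w_r(p_r,i_r).\label{eqentries}
\end{align}
Here, $w_r(p,i)$ is the sum of $\sqrt{\mu(h^r)\mu(g^r)}$ over the pairs with $g^r=h^r+\tau_r\theta_i$ for which $p$ lies in the gap $(r,i)$.
The gap is taken in $y(g)$ if $r\leq t$, and in $x(h)$ if $r>t$.

A gap that follows the $l$-th one contains the interval $(lL+H,(l+1)L)$ and is contained in $(lL,(l+1)L+H)$.
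We call $lL+L/2$ its \emph{center}.
These inclusions give two properties.
\begin{itemize}
\item[(a)] $\sum_iw_r(p,i)\leq2$ for all $p$.
\item[(b)] If $p$ is within $2t$ of the center of $(r,i)$, then $w_r(p,i')=c_i\,\chi(i'=i)$.
\end{itemize}

\emph{Step 3: the upper bound.}
Let $\Omega_r$ be the set of positions within $2t$ of some $p$ with $\sum_iw_r(p,i)>0$.
The sets $\Omega_1,\dots,\Omega_{2t}$ occur in this order, and the anchors keep them at least $L-H-4t>4t$ apart.
We say that a word \emph{occupies} $S\subset[2t]$ if it consists of one letter with position in $\Omega_r$ for each $r\in S$, this letter having symbol $0$ and being an $I$ for $r\leq t$ and a $D$ for $r>t$.

Let $A,B\in\K_{\bm u}$ with $R(A^\dag B)\neq0$.
By Step 2 and Lemma \ref{normal}(2), $B$ occupies a set $S$ of type $\bm u$, and $A^\dag$ occupies its complement.
For each $S$, the pairs $(A,B)$ with this occupation property form a rectangle, and these rectangles are disjoint.
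On one rectangle, the shifts that bring $A^\dag B$ to normal form are constant by Lemma \ref{normal}(3).
So $p_r$ in (\ref{eqentries}) depends only on $B$ for $r\in S$, and only on $A$ for $r\notin S$.
By (a) and Lemma \ref{gam}(2), the restriction of $R_{\bm u}$ to this rectangle has $\gamma\leq4^t\gamma(T^S)$.
Summing over $S$ and using (\ref{eqR}) gives the upper bound.

\emph{Step 4: the lower bound.}
In the rectangle of $S$, keep only the words whose letters all lie at centers of gaps.
By (b) and Lemma \ref{normal}, this submatrix has the entries $T(\bm i)\prod_rc_{i_r}$.
It is one-sided, because $B^\dag A$ has a $D$ in $\Omega_1$.
Rescaling its rows and columns by factors of at most $2^t$ gives $T^S$.
Hence, (\ref{eqR}) yields $\delta_{\bm u}\geq\frac124^{-t}\gamma(T^S)$.
\end{proof}

\subsection{The polynomial factors}

It remains to find tensors for which $\gamma(T^S)$ depends strongly on the type of $S$.
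For odd $\nu$ and $\omega=\exp(2\pi\sqrt{-1}/\nu)$, define
\begin{align*}
G(i,j)\coloneqq\frac1\nu\sum_{\lambda\in\mathbb{Z}_\nu}\omega^{\lambda^2}\omega^{\lambda i}\omega^{\lambda j},\qquad i,j\in\mathbb{Z}_\nu.
\end{align*}
The matrix $G$ is unitary, being a diagonal unitary between two Fourier matrices.
By the formula for the modulus of a quadratic Gauss sum, $|G(i,j)|=\nu^{-1/2}$.
Note that every unitary scalar matrix has $\gamma=1$: its columns are unit vectors, and Lemma \ref{gam}(6) gives the lower bound.

\begin{proof}[Proof of Theorem \ref{polythm}]
In each case we fix an integer $\rho\leq t$ and construct, for every odd $\nu\geq3$ and $n=\nu^\rho$, an admissible $T$ such that
\begin{align}
\max_{S\text{ of type }\bm s}\gamma(T^S)\geq1,\qquad\max_{S\text{ of type }\bm t}\gamma(T^S)\leq n^{-\kappa}.\label{eqgoal}
\end{align}
The largest such $n$ allowed in Lemma \ref{real} satisfies $n\gtrsim N/\log^2N$.
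The theorem then follows from that lemma and (\ref{eqop}).

\emph{Cases 1 and 2.}
Put $a=m(\bm t)$, $b=m(\bm s)$, $k=t-2b$ and $\rho=\max\{k,1\}$.
We define a $\rho$-regular multigraph on $[2t]$, whose first $t$ vertices we call left and the others right.
Choose $b$ disjoint pairs of left vertices and $b$ disjoint pairs of right vertices, and join each pair by $\rho$ parallel edges.
Join each of the $k$ unpaired left vertices to each of the $k$ unpaired right vertices by one edge.
Identify $i_r\in[n]$ with a tuple of elements $i_{r,f}\in\mathbb{Z}_\nu$, one for each edge $f$ at $r$, and set
\begin{align*}
T(\bm i)=\prod_{f=\{r,r'\}}G(i_{r,f},i_{r',f}).
\end{align*}
This tensor is admissible with $d_0=1$ and $|\Lambda|=\nu^{t\rho}=n^t$.

An edge is \emph{cut} by $S$ if exactly one of its ends lies in $S$.
A cut edge contributes to $T^S$ an entrywise factor with $\gamma\leq1$.
The factor of an uncut edge depends only on the row or only on the column, so it has $\gamma\leq\nu^{-1/2}$.
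If $S$ leaves $U(S)$ edges uncut, Lemma \ref{gam}(3) gives
\begin{align*}
\gamma(T^S)\leq n^{-U(S)/(2\rho)}.
\end{align*}
If $U(S)=0$, then $T^S$ is a tensor power of $G$, and $\gamma(T^S)=1$.
Taking the complement of $S$ preserves $U(S)$ and reverses the type.
So it suffices to examine sets of types $(b,t-b)$ and $(a,t-a)$.

One vertex from each pair, together with all unpaired right vertices, forms a set of type $(b,t-b)$ that cuts every edge.
This proves the first half of (\ref{eqgoal}).

Now let $S$ have type $(a,t-a)$, and suppose that it contains $x$ unpaired left vertices and $y$ unpaired right vertices.
Put $\eta=a-b$.
Then $S$ contains $b+(\eta-x)$ paired left vertices and $b+(k-\eta-y)$ paired right vertices.
Hence,
\begin{align*}
U(S)\geq\rho|\eta-x|+\rho|k-\eta-y|+xy+(k-x)(k-y).
\end{align*}
In Case 1, we have $\eta<0$.
Since $x\geq0$ and $y\leq k$, we get $U(S)\geq2\rho|\eta|=2\rho\kappa$.
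In Case 2, we have $0<\eta\leq k/2$ and $\rho=k$.
The function $xy+(k-x)(k-y)$ is $k$-Lipschitz in each variable on $[0,k]^2$, so the right-hand side is smallest at $(x,y)=(\eta,k-\eta)$.
Thus $U(S)\geq2\eta(k-\eta)\geq\eta k=2\rho\kappa$.
In both cases, the second half of (\ref{eqgoal}) follows.

\emph{Case 3.}
Let $\rho=1$, and define $\tilde G(i,j)=G(i,j)|i\rangle\langle j|$ on $\mathbb{C}^n$.
With $Z_n={\rm diag}(\omega^i)_i$, we have
\begin{align*}
\tilde G(i,j)=\frac1{n^2}\sum_{x,y\in\mathbb{Z}_n}\omega^{-xi}\omega^{-yj}\,Z_n^xGZ_n^y.
\end{align*}
Fix a set $S_0$ of type $\bm s$ and a bijection $r\mapsto r'$ from $S_0$ to its complement.
Then
\begin{align*}
T(\bm i)=\bigotimes_{r\in S_0}\tilde G(i_{r'},i_r)
\end{align*}
is admissible with $d_0=n^t$ and $|\Lambda|=n^{2t}$.
The $(u,v)$ entry of $T^{S_0}$ is $G^{\otimes t}(u,v)|u\rangle\langle v|$.
Lemma \ref{gam}(6) with $\xi_u=|u\rangle$ and $\eta_v=|v\rangle$ gives $\gamma(T^{S_0})\geq1$.

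Let $S$ have type $\bm t$, and consider one factor $\tilde G(i,j)$ of $T^S$.
If $i$ is a row index and $j$ a column index, then $\tilde G(i,j)=(|i\rangle\langle i|G)(|j\rangle\langle j|)$ shows that the factor has $\gamma\leq1$.
If both are row indices or both are column indices, it has $\gamma\leq n^{-1/2}$.
If $j$ is a row index and $i$ a column index, then $\tilde G(i,j)=X_j^\dag Y_i$ with
\begin{align*}
X_j=\sum_{i'}|i',j\rangle\langle i'|,\qquad Y_i=\sum_{j'}G(i,j')|i,j'\rangle\langle j'|.
\end{align*}
Since $\|X_j\|=1$ and $\|Y_i\|=n^{-1/2}$, it again has $\gamma\leq n^{-1/2}$.
Thus every $r\in S_0\setminus S$ contributes a factor $n^{-1/2}$.
As $|S_0\setminus S|\geq|s_1-t_1|$, Lemma \ref{gam}(3) gives (\ref{eqgoal}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{conc}

For a fixed alphabet and a fixed number of errors, we have extended the equivalence of quantum insertions and deletions to approximate codes.
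We have also determined for which pairs of types a polynomially small infidelity for one forces a vanishing infidelity for the other.

Three points remain open.
For bounded dimension and $m(\bm s)<m(\bm t)$, our upper and lower exponents differ by a factor of two.
Our claims of optimal order concern the defect, and we have not determined the best possible inequality between the infidelities.
Finally, both defects in the proof of Theorem \ref{logthm} tend to zero.
It is therefore still possible that, in bounded dimension, $\eps_{(0,t)}\to0$ and $\eps_{(t,0)}\to0$ are equivalent with no assumption on the rate.

\begin{thebibliography}{99}

\bibitem{KL} E.~Knill and R.~Laflamme, ``Theory of quantum error-correcting codes,'' \emph{Phys. Rev. A}, vol.~55, pp.~900--911, 1997.

\bibitem{Lev} V.~I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, vol.~10, pp.~707--710, 1966.

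\bibitem{SO} T.~Shibayama and Y.~Ouyang, ``The equivalence between correctability of deletions and insertions of separable states in quantum codes,'' arXiv:2105.07214, 2021.

\bibitem{SH} T.~Shibayama and M.~Hagiwara, ``Equivalence of quantum single insertion and single deletion error-correctabilities, and construction of codes and decoders,'' in \emph{Proc. IEEE ISIT}, 2022.

\bibitem{BO} L.~Bulled and Y.~Ouyang, ``The equivalence of quantum deletion and insertion errors on permutation-invariant codes,'' arXiv:2602.08780, 2026.

\bibitem{NSN} K.~Nakamura, K.~Sato, and T.~Nozaki, ``Insertion correcting capability for quantum deletion-correcting codes,'' arXiv:2602.20635, 2026.

\bibitem{CGS} C.~Cr\'epeau, D.~Gottesman, and A.~Smith, ``Approximate quantum error-correcting codes and secret sharing schemes,'' in \emph{Proc. EUROCRYPT}, 2005.

\bibitem{Beny} C.~B\'eny and O.~Oreshkov, ``General conditions for approximate quantum error correction and near-optimal recovery channels,'' \emph{Phys. Rev. Lett.}, vol.~104, 120501, 2010.

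\bibitem{EAB1} D.~Elimelech, V.~V. Albert, and A.~Barg, ``Theory of approximate quantum error correction and the error-set model,'' arXiv:2607.22995, 2026.

\bibitem{EAB2} D.~Elimelech, V.~V. Albert, and A.~Barg, ``Universal recovery in approximate quantum error correction,'' arXiv:2608.28962, 2026.

\bibitem{GL} V.~Guruswami and R.~Li, ``Coding against deletions in oblivious and online models,'' arXiv:1612.06335, 2016.

\bibitem{Paulsen} V.~Paulsen, \emph{Completely Bounded Maps and Operator Algebras}. Cambridge University Press, 2002.

\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol.~34, 1970.

\bibitem{KSW} D.~Kretschmann, D.~Schlingemann, and R.~F. Werner, ``The information-disturbance tradeoff and the continuity of Stinespring's representation,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp.~1708--1717, 2008.

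\bibitem{Ou14} Y.~Ouyang, ``Permutation-invariant quantum codes,'' \emph{Phys. Rev. A}, vol.~90, 062317, 2014.

\bibitem{Ou21} Y.~Ouyang, ``Permutation-invariant quantum coding for quantum deletion channels,'' in \emph{Proc. IEEE ISIT}, pp.~1499--1503, 2021.

\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum, ``Differential privacy under continual observation,'' in \emph{Proc. ACM STOC}, 2010.

\bibitem{CSS} T.-H.~H. Chan, E.~Shi, and D.~Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, no.~3, 2011.

\end{thebibliography}

\end{document}
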